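# Mesh-independent convergence of moment-SOS hierarchies for arrow-type polynomial matrix inequalities in structural optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-compliance design is a polynomial optimization problem constrained by an arrow-type polynomial matrix inequality (PMI). Its moment sum-of-squares (mSOS) hierarchy converges on each fixed mesh, but the known guarantees deteriorate with the number of elements. We prove that, on uniform grids in any dimension and for a fixed volume fraction, the convergence is uniform. For every $\varepsilon>0$, a single relaxation order gives relative error at most $\varepsilon$ on all meshes, for all loads, and for element laws that may differ from element to element. The result covers lattice frames and penalized continua with vanishing elements, as well as two-phase 0–1 designs. The proof combines an approximate arrow decomposition, in which subdomains interact only through their mean strains, with a sparse Positivstellensatz whose degree does not depend on the depth of the decomposition. It also yields semidefinite programs of linear size with the same accuracy, and an $\varepsilon$-globally optimal design in linear time after one linear solve.

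## 1 Introduction

The stiffness matrix of a frame, or of a continuum with penalized densities, depends polynomially on the design. Compliance minimization is therefore a nonconvex polynomial optimization problem with one large PMI. The mSOS hierarchy [5, 6] bounds its global optimum from below by semidefinite programs (SDPs), and has certified globally optimal frames [3]. Its cost is governed by the size of the matrices and by the relaxation order needed for a given accuracy.

The size of the matrices has been reduced by term sparsity [4] and by the arrow decomposition (AD) of Kočvara [2]. Handa, Tyburec, Fantuzzi, Magron and Kočvara [1] carried AD over to the mSOS hierarchy and proved convergence for each fixed problem. They proposed continuum topology optimization, and the combination of AD with correlative sparsity [8], as further directions. Two obstacles stand in the way. Splitting a $d$-dimensional mesh of $N$ elements into halves introduces about $N^{1-1/d}$ interface variables. Moreover, the known bounds on the order grow with the number of variables [9] or of cliques [10].

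Related work does not remove these obstacles. The convergence theorem of [11] for discretized integral functionals gives no control of the order under refinement. The liftings in [12, 13] create sparsity when a low-dimensional state, or a sparse core, is already present. Orders independent of the number of variables are known for certain combinatorial problems on graphs of low threshold rank [14] or with an excluded minor [15]. Those objectives are sums of local terms, whereas compliance couples all elements through the inverse stiffness matrix. For the scalar analogue of our problem, an approximation scheme is known on series-parallel networks [25].

**Contribution and organization of the manuscript.** Our main result, Theorem 3, states that the order-$r$ bounds of the standard and arrow-decomposed hierarchies satisfy
$$(1-\varepsilon)\gamma^*\le\gamma_r\le\gamma_r^{\rm AD}\le\gamma^*\qquad\text{for } r\ge r(\varepsilon),$$
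where $r(\varepsilon)$ is independent of the mesh, the load and the individual element laws. The hierarchies themselves are not modified. Theorem 4 reaches the same accuracy with $O(N)$ SDP blocks of bounded size and computes a matching design.

Section 2 fixes the setting. Section 3 constructs the approximate AD. It borrows shifted dissections from Baker [16] and Arora [17], shifts with odd denominator from Chan [18], and the distinction between good and bad Haar functions from Nazarov, Treil and Volberg [19]. Section 4 proves the Positivstellensatz, using lifted states as in [12] and Krylov's idea of mollifying a Bellman inequality [20]. Section 5 applies both tools to topology optimization, where concentrated loads are handled by Lipschitz truncation [23, 24]. Section 6 discusses the limitations.

## 2 Notation and background

### 2.1 Notation and definitions

Let $\mathcal T_j$ be the set of cubes $2^{-j}(\nu+[0,1]^d)$, $\nu\in\mathbb Z^d$. The design domain $\Omega$ is a connected Lipschitz domain whose closure is a union of cubes of $\mathcal T_{j_0}$. We normalize so that $\Omega\subset[\frac18,\frac38]^d$ and $j_0\ge3$. The supports $\Sigma_1,\dots,\Sigma_{m_1}\subset\partial\Omega$ are nonempty unions of facets of these cubes. For $L\ge j_0$, the *elements* are the $N$ cubes of $\mathcal T_L$ in $\overline\Omega$.

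The space $\mathcal U$ consists of the continuous, elementwise multilinear fields $u=(u_1,\dots,u_{m_1},\vartheta)$ with $u_a=0$ on $\Sigma_a$. The rotation $\vartheta$ has $m_2\ge0$ components, and any of its nodal values may be fixed to zero. The strain $\mathcal Eu=((\nabla u_a)_a,\vartheta)$ is extended by zero outside $\Omega$ and takes values in $\mathbb R^m\times\mathbb R^{m_2}$, where $m=dm_1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, and set $u^T\Lambda u=\|\mathcal Eu\|^2$.

For a union $Q$ of cubes of $\mathcal T_L$, let $H(Q)$ be the space of $\mathbb R^m\times\mathbb R^{m_2}$-valued fields that are multilinear on each cube and vanish outside $Q$. Its *constants* are the fields $(a,0)1_Q$, $a\in\mathbb R^m$.

Each element has a design variable $x_e\in X$, where $X=[0,1]^q$ or $X=\{0,1\}^q$. Stiffness and weight are
$$u^TK(x)u=\langle\mathcal Eu,D(x)\mathcal Eu\rangle,\qquad w(x)=\frac1{qN}\sum_{e,i}\rho_{e,i}x_{e,i},\quad \rho_{e,i}\in[0,1].$$
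Here $D(x)$ vanishes outside $\Omega$ and acts on $H(e)$ as
$$D_e(x_e)=D_e^0+\sum_{i=1}^q\sum_{k=1}^{d_K}x_{e,i}^kD_e^{i,k}.$$

**Assumption 1.** The operators $D_e^0$ and $D_e^{i,k}$ are positive semidefinite, $D_e(\mathbf 1)\preceq I$, and $K(\mathbf 1)\succeq\kappa^{-1}\Lambda$. If $X=\{0,1\}^q$, then also $D_e(\mathbf 0)\succeq\kappa^{-1}D_e(\mathbf 1)$.

This assumption is in force throughout. For continuous designs it allows $K(x)$ to be singular. Given a load $f\ne0$, put
$$J_\delta(x)=\sup_u\,2f^Tu-u^T(K(x)+\delta\Lambda)u .$$
The compliance is $J=J_0$. For a volume fraction $\bar w\in(0,1]$, the design problem is
$$\gamma^*=\min\Big\{\gamma:\ G(x,\gamma)=\begin{bmatrix}K(x)&-f\\-f^T&\gamma\end{bmatrix}\succeq0,\ \ w(x)\le\bar w,\ \ x\in X^N\Big\}.\tag{POP}$$

We call $\Omega,(\Sigma_a),m_2,q,d_K,\kappa,\bar w$ the *data*. Outside Section 4, constants $C$ depend only on the data. A quantity is *bounded* if it is bounded in terms of the data and the tolerances, hence independently of $L$, $f$, $(D_e)$ and $(\rho_{e,i})$.

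### 2.2 The moment sum-of-squares hierarchy

With the usual moment and localizing matrices [6], the relaxation of order $r$ is
$$\begin{aligned}\gamma_r=\inf\ &\mathscr L_y(\gamma)\quad\text{s.t.}\quad y_0=1,\quad M_r(y)\succeq0,\quad M_{r-\lceil d_K/2\rceil}(Gy)\succeq0,\\&M_{r-1}((\bar w-w)y)\succeq0,\quad M_{r-1}(x_{e,i}(1-x_{e,i})y)\succeq0 .\end{aligned}\tag{mSOS}$$
For binary designs the last constraints are equalities. The arrow-decomposed relaxation of [1, Section 4.2] splits the localizing matrix of $G$ into positive semidefinite summands. Its value satisfies $\gamma_r\le\gamma_r^{\rm AD}\le\gamma^*$, so it suffices to bound $\gamma_r$ from below.

A *certificate* for a symmetric polynomial matrix is a representation as a sum of terms $Z^TZ$, $gZ^TZ$ and $Z^TGZ$. Here $Z$ is a polynomial matrix and $g$ is a scalar constraint, taken with either sign if it is an equation. We write $A\unlhd B$ if $B-A$ has a certificate of bounded degree. This relation is preserved by arbitrary sums and by congruences of bounded degree. If $\lambda\unlhd\gamma$ for a number $\lambda$, then $\gamma_r\ge\lambda$ for a bounded $r$.

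**Lemma 1.** *We have $0\unlhd D_e(x_e)\unlhd D_e(\mathbf 1)$. If $R$ has bounded degree and $0\unlhd R\unlhd\lambda I$ with $\lambda>0$, then $R^2\unlhd\lambda^2I$.*

*Proof.* The polynomials $\xi=\xi^2+\xi(1-\xi)$ and $1-\xi=(1-\xi)^2+\xi(1-\xi)$ have certificates. Hence so do $\xi^k$ and $1-\xi^k=\sum_{i<k}\xi^i(1-\xi)$. For the second claim, put $S=\lambda I-R$ and use $\lambda^2I-R^2=\lambda S+\lambda^{-1}(RSR+SRS)$. ∎

**Lemma 2.** *Let $\mathcal X$ be a product of at most $\mathsf b$ sets of the form $\{1-z^2\ge0\}$, $\{z(1-z)\ge0\}$ or $\{z(1-z)=0\}$. Let $M$ be a symmetric polynomial matrix whose size, degree and coefficients are at most $\mathsf b$ in absolute value. If $M\succeq\theta I$ on $\mathcal X$ with $\theta>0$, then $M$ has a certificate on $\mathcal X$ whose degree depends only on $\mathsf b$ and $\theta$.*

*Proof.* The description of $\mathcal X$ is Archimedean, so every polynomial matrix that is positive definite on $\mathcal X$ has a certificate [7]. Apply this to $\lambda I\pm E$, with $\lambda$ large and $E$ running through a basis of the matrices of the given size and degree. It follows that $\frac\theta2I+E$ has a certificate of fixed degree for all $E$ in a neighbourhood of $0$. The admissible $M$ form a compact set, which is covered by finitely many translates of this neighbourhood by admissible matrices $M_\nu$. Each $M_\nu-\frac\theta2I$ has a certificate. ∎

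## 3 An approximate arrow decomposition

A *dissection of step $M$* consists of a unit cube $Q_*\supset[0,\frac12]^d$ aligned with $\mathcal T_L$, and levels $0=\ell_0<\ell_1<\dots\le L$. Consecutive levels differ by at most $M$, and the last is within $M$ of $L$. The *cells* are the dyadic subcubes of $Q_*$ of sides $2^{-\ell_i}$, and they form a tree.

For an internal cell $Q$, let $W_Q\subset H(Q)$ be the space of mean-zero fields that are constants on each child. For a leaf, let $W_Q$ be the orthogonal complement of the constants in $H(Q)$. Then
$$H(Q_*)=\{\text{constants}\}\oplus\bigoplus_QW_Q.\tag{1}$$
Under an operator that is block diagonal in (1), a cell interacts with its complement only through $m$ mean values. These take the place of the interface variables of AD. The next theorem shows that such operators suffice to separate strains from *self-stresses*, that is, from the elements of
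$$\mathcal Z=\{v\in H(\overline\Omega):\langle v,\mathcal Eu\rangle=0\text{ for all }u\in\mathcal U\}.$$

**Theorem 1.** *Let $0<\eta\le\frac12$. There is a family of dissections indexed by $\omega$, whose number and step depend only on $\eta$, and there are operators $T_\omega$, block diagonal in (1), such that $C^{-1}\eta I\preceq T_\omega\preceq I$ and:*

1. *For every $\omega$ and $u\in\mathcal U$, some $g\in H(Q_*)$ equals $\mathcal Eu$ on $\Omega$ and satisfies $\langle g,T_\omega^{-1}g\rangle\le C\|\mathcal Eu\|^2$.*
2. *For every $v\in\mathcal Z$, we have $\operatorname{avg}_\omega\langle v,T_\omega v\rangle\le C\eta\|v\|^2$.*

*Proof.* Put $s=\lceil\log_2(1/\eta)\rceil$, $n_0=2^s+1$, $k=4s+5$ and $M=2^s(2k+1)$. For $\omega=(i,\tau)$ with $0\le i<n_0$ and $1\le\tau\le M$, set
$$Q_*=[0,1]^d-t\mathbf 1,\qquad t=2^{-L}\lfloor2^{L-1}i/n_0\rfloor .$$
The levels are $0$ and all $\ell\equiv\tau\pmod M$ with $1\le\ell\le L$.

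Let $\mathcal H$ be the orthonormal basis of $H(Q_*)$ formed by the constants (level $0$), the Haar functions on the dyadic subcubes of levels $0,\dots,L-1$, and bases of the complements of the constants on the cubes of level $L$. Each nonconstant $h\in\mathcal H$ belongs to one $W_Q$. Let $\mathcal H_0$ be the same basis for $t=0$.

Let $\Psi$ consist of the normalized strains of the following hat functions, regarded on all of $\mathbb R^d$. For each component $u_a$, take the hats of levels $j_0,\dots,L$ at the nodes of $\overline\Omega\setminus\Sigma_a$. For the rotations, take the hats of level $L$ at the free nodes. Every $\psi\in\Psi$ lies in $H(Q_*)$ and is orthogonal to the constants and to $\mathcal Z$.

Call two of these functions *linked* if their supporting cubes meet and their levels differ by at most $s$. By Lemma 5 in the Appendix, the Gram matrix between any two of $\mathcal H,\mathcal H_0,\Psi$ satisfies
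$$\|\text{linked part}\|\le C,\qquad\|\text{remaining part}\|\le C2^{-s/2}.\tag{2}$$

Let $\psi^\flat=\sum\langle\psi,h\rangle h$, summed over the nonconstant $h\in\mathcal H$ linked to $\psi$. If these $h$ do not all lie in one $W_Q$, call $\psi$ *split* and call each of them *bad*. Define the block-diagonal operator $T'$ by
$$\langle v,T'v\rangle=\sum_{\psi\text{ not split}}\langle v,\psi^\flat\rangle^2+\sum_{h\text{ bad}}\langle v,h\rangle^2+2^{-s}\|v\|^2.\tag{3}$$
By (2), $T'\preceq CI$, and we set $T_\omega=T'/C$.

For a split $\psi$, the number $\langle v,\psi^\flat\rangle$ depends only on the bad coefficients of $v$. Hence (2) gives $\sum_\psi\langle v,\psi\rangle^2\le C\langle v,T_\omega v\rangle$. By Lemma 6, there is $g=\sum c_\psi\psi$ equal to $\mathcal Eu$ on $\Omega$ with $\sum c_\psi^2\le C\|\mathcal Eu\|^2$. Thus $\langle g,v\rangle^2\le C\|\mathcal Eu\|^2\langle v,T_\omega v\rangle$. Taking $v=T_\omega^{-1}g$ proves the first statement.

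Now let $v\in\mathcal Z$. Since $\langle v,\psi\rangle=0$, the first sum in (3) is at most $C2^{-s}\|v\|^2$. Expanding $v$ in $\mathcal H_0$ and using (2), we bound the second sum by
$$C2^{-s}\|v\|^2+C\sum_{h_0\in\mathcal H_0\text{ linked to a bad }h}\langle v,h_0\rangle^2 .$$
It remains to show that a fixed $h_0$, of level $j$ and centre $y$, enters this sum for at most a fraction $(d+1)2^{-s}$ of all $\omega$.

Discard the fraction $2^{-s}$ of the values $\tau$ that are congruent to an integer in $[j-k,j+k]$. Fix another $\tau$, and let $\ell$ be the largest level of the dissection not exceeding $j$. Suppose that $h_0$ enters the sum. Then chains of three links join it to functions $h',h''$ in different spaces $W_Q$. Their levels are within $3s$ of $j$, so both cells have level $\ell$. Since the cells differ, $1\le\ell<j-k$.

The supports of $h'$ and $h''$ lie within sup-distance $2^{2+3s-j}$ of $y$. Hence a hyperplane of the shifted grid of level $\ell$ passes within that distance. Allowing for the rounding of $t$, some coordinate $a$ satisfies
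$$\operatorname{dist}\big(2^\ell y_a+2^{\ell-1}i/n_0,\ \mathbb Z\big)\le2^{\ell+3+3s-j}\le\frac1{4n_0}.$$
Because $n_0$ is odd, the residues $2^{\ell-1}i \bmod n_0$ are distinct. Each coordinate therefore accounts for at most one $i$. ∎

## 4 A sparse Positivstellensatz independent of the depth

The trees in Theorem 1 have depth of order $\log N$, so a fixed error at every level would accumulate. We show that this can be avoided for recursions that agree with averaging to first order.

### 4.1 Averaging systems

Consider a finite tree whose root $*$ has mass $\mu_*=1$. The children $Q_1,\dots,Q_b$ of a node $Q$ share its mass equally. Every node has a state $z_Q\in\mathbb R^n$. For a tuple $z=(z_1,\dots,z_b)$ of states, let $\bar z$ be its average and $\Delta=(z_i-\bar z)_i$. The superscripts $(j)$ and $(<j)$ select coordinate $j$, and coordinates $1,\dots,j-1$, of each state.

An *averaging system* is a set of equations
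$$z_Q=S_Q(x_Q),\ \ x_Q\in X_Q\quad\text{at leaves},\qquad z_Q=F_Q(z_{Q_1},\dots,z_{Q_b})\quad\text{otherwise},\tag{4}$$
where
$$F_Q(z)=\bar z+B_Q(z),\qquad B_Q^{(j)}(z)=(\Delta^{(<j)})^TP_{Q,j}(z^{(<j)})\,\Delta^{(<j)}.\tag{5}$$
The maps $S_Q$ and the matrices $P_{Q,j}$ are polynomial. The sets $X_Q$ are as in Lemma 2, and different leaves have disjoint variables. Solutions of (4) are called *trajectories*, and we require their states to lie in $[-1,1]^n$.

The system has *size* $\mathsf b$ if $n$, all $b$, all $\dim x_Q$, and all degrees and absolute values of coefficients are at most $\mathsf b$. The depth is unrestricted. In this section, constants $C$ depend only on $\mathsf b$. Fix $\varrho\ge3$, depending only on $\mathsf b$, such that $F_Q([-2,2]^{bn})\subset[1-\varrho,\varrho-1]^n$ for all $Q$. Put $\mathcal B=[-\varrho,\varrho]^n$.

**Lemma 3.** *There is $\Phi(z)=\sum_j\lambda_j(z^{(j)})^2$, with $0<\lambda_j\le C$, such that $\operatorname{avg}_i\Phi(z_i)-\Phi(F_Q(z))\ge|\Delta|^2$ on $\mathcal B^b$ for every internal $Q$.*

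*Proof.* The coefficient of $\lambda_j$ on the left is
$$b^{-1}|\Delta^{(j)}|^2-B_Q^{(j)}\big(2\bar z^{(j)}+B_Q^{(j)}\big)\ \ge\ b^{-1}|\Delta^{(j)}|^2-C|\Delta^{(<j)}|^2 .$$
Choose $\lambda_n,\lambda_{n-1},\dots,\lambda_1$ successively large. ∎

**Lemma 4.** *Let $(z_Q)$ be a trajectory and $(\hat z_Q)$ any family in $\mathcal B$. Put $\operatorname{res}_Q=|\hat z_Q-z_Q|$ at leaves and $\operatorname{res}_Q=|\hat z_Q-F_Q(\hat z_{Q_1},\dots,\hat z_{Q_b})|$ otherwise. If $\sum_Q\mu_Q\operatorname{res}_Q\le\eta\le1$, then $|\hat z_*-z_*|\le C\eta^{2^{-n}}$.*

*Proof.* Let $\Delta_Q$ and $\hat\Delta_Q$ be the deviations of the children of $Q$ in the two families, taken to be zero at leaves. Telescoping Lemma 3 gives
$$\sum_{Q'\text{ in the subtree of }Q}\mu_{Q'}|\Delta_{Q'}|^2\le C\mu_Q,\qquad\sum_Q\mu_Q|\hat\Delta_Q|^2\le C.\tag{6}$$
Put $e_Q=\hat z_Q-z_Q$. Let $\bar e_Q$ be the average of $e$ over the children of $Q$, with $\bar e_Q=0$ at leaves. Define $a_j=\sum_Q\mu_Q|e_Q^{(j)}-\bar e_Q^{(j)}|$. Both $\mu_Q|e_Q^{(j)}|$ and $\mu_Q|\bar e_Q^{(j)}|$ are at most the part of this sum over the subtree of $Q$.

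Summing variances over the tree, we get
$$\sum_Q\mu_Q|\hat\Delta_Q^{(j)}-\Delta_Q^{(j)}|^2\le\mathsf b\sum_Q\mu_Q\big((e_Q^{(j)})^2-(\bar e_Q^{(j)})^2\big)\le Ca_j.\tag{7}$$
The topmost nodes with $|\bar e_Q^{(j)}|>\sqrt{a_j}$ have total mass at most $\sqrt{a_j}$. Applying (6) to their subtrees and to the whole tree gives
$$\sum_Q\mu_Q|\Delta_Q|^2|\bar e_Q^{(j)}|\le C\sqrt{a_j}.\tag{8}$$
By (5),
$$|e_Q^{(j)}-\bar e_Q^{(j)}|\le\operatorname{res}_Q+C\big(|\Delta_Q|+|\hat\Delta_Q|\big)|\hat\Delta_Q^{(<j)}-\Delta_Q^{(<j)}|+C|\Delta_Q|^2|\bar e_Q^{(<j)}| .$$
Summing and using (6)–(8) yields $a_j\le\eta+C\sum_{i<j}\sqrt{a_i}$. By induction, $|e_*^{(j)}|\le a_j\le C\eta^{2^{1-j}}$. ∎

### 4.2 Certificates of bounded degree

Add to (4) the constraints $1-(z_Q^{(j)})^2\ge0$. Call a certificate *sparse* if each of its terms involves only the variables of one node's equation. Such certificates are dual to the correlatively sparse hierarchy [8].

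**Theorem 2.** *Consider an averaging system of size $\mathsf b$, and polynomials $\Pi,g$ on $\mathbb R^n$ whose degrees and coefficients are at most $\mathsf b$ in absolute value. Let $\delta>0$, and suppose that $\Pi(z_*)\ge0$ on every trajectory with $g(z_*)\ge-\delta$. Then, under the constraint $g(z_*)\ge0$, the polynomial $\Pi(z_*)+4\delta$ has a sparse certificate whose degree depends only on $\mathsf b$ and $\delta$.*

*Proof.* **Step 1: value functions.** For $y\in\mathcal B$, let $V_Q(y)=\operatorname{dist}(y,S_Q(X_Q))$ at leaves, and otherwise let
$$V_Q(y)=\min_{z\in\mathcal B^b}\ \operatorname{avg}_iV_{Q_i}(z_i)+|y-F_Q(z)|.\tag{9}$$
These functions are $1$-Lipschitz and vanish along trajectories, so $0\le V_Q\le C$. Unfolding (9) expresses $V_*(y)$ as a total residual. By Lemma 4, the point $y$ lies within $CV_*(y)^{2^{-n}}$ of the root state of some trajectory.

Let $\bar V_Q=\operatorname{avg}_iV_{Q_i}$. Since $F_Q(y,\dots,y)=y$, we have $V_Q\le\bar V_Q$. Define
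$$\tau_Q=\frac1{\#\text{nodes}}+\int_{\mathcal B}\Big(\bar V_Q-V_Q+\operatorname{avg}_i(V_{Q_i}-\bar V_Q)^2\Big)>0 .$$
The last term of the integrand is at most $\operatorname{avg}_iV_{Q_i}^2-V_Q^2$. Telescoping therefore gives
$$\sum_{Q\text{ internal}}\mu_Q\tau_Q\le C.\tag{10}$$

**Step 2: one polynomial kernel for all nodes.** Fix $\theta\in(0,1)$. Let $\phi$ be a smooth probability density supported in the ball of radius $\theta$. Choose a polynomial $\chi$ with $\|\chi-\phi\|_{C^2(2\mathcal B)}\le\theta$. For any smooth kernel $k$, put
$$(k\star V)(y)=\int_{\mathcal B}k(y-y')V(y')\,dy',\qquad\mathcal D_Q[k](z)=\operatorname{avg}_i(k\star V_{Q_i})(z_i)-(k\star V_Q)(F_Q(z)).$$
Taylor's formula and $\sum_i\Delta_i=0$ give
$$\begin{aligned}\mathcal D_Q[k]={}&\big(k\star(\bar V_Q-V_Q)\big)(\bar z)+\operatorname{avg}_i\big(\nabla k\star(V_{Q_i}-\bar V_Q)\big)(\bar z)\cdot\Delta_i\\&+\operatorname{avg}_i\int_0^1(1-t)\,\Delta_i^T(\nabla^2k\star V_{Q_i})(\bar z+t\Delta_i)\,\Delta_i\,dt\\&-\int_0^1(\nabla k\star V_Q)(\bar z+tB_Q)\cdot B_Q\,dt .\end{aligned}$$
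Let $\zeta=(\sqrt{\tau_Q},\Delta)$, with $\Delta$ written in orthonormal coordinates on the subspace $\sum_i\Delta_i=0$. By (5) and the definition of $\tau_Q$, the expansion is a quadratic form in $\zeta$ whose matrix depends on $z$. On $[-2,2]^{bn}$ this matrix has norm at most $C\|k\|_{C^2(2\mathcal B)}$. It is polynomial when $k$ is.

For $z\in[-2,2]^{bn}$ and $|\xi|\le\theta$, testing (9) with $(z_i-\xi)_i$ gives
$$V_Q(F_Q(z)-\xi)\le\operatorname{avg}_iV_{Q_i}(z_i-\xi)+C\theta|\Delta|^2,$$
because a common translation leaves $\Delta$ unchanged. Thus $\mathcal D_Q[\phi]\ge-C\theta|\Delta|^2$, and consequently
$$\mathcal D_Q[\chi]=\mathcal D_Q[\phi]+\mathcal D_Q[\chi-\phi]\ge-C'\theta|\zeta|^2 .$$

Define $p_Q=\chi\star V_Q+(C'+1)\theta\Phi$. Then $|p_Q-V_Q|\le C\theta$ on $[-1,1]^n$. By Lemma 3,
$$E_Q(z):=\operatorname{avg}_ip_{Q_i}(z_i)-p_Q(F_Q(z))+(C'+1)\theta\tau_Q\ \ge\ \theta|\zeta|^2\quad\text{on }[-2,2]^{bn}.\tag{11}$$
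The contribution of $\Phi$ is also a quadratic form in $\Delta$ with polynomial coefficients. Hence $E_Q=\zeta^TM(z)\zeta$ for a symmetric polynomial matrix $M$ whose degree and coefficients are bounded in terms of $\mathsf b$ and $\theta$.

**Step 3: local certificates.** The margin in (11) may be arbitrarily small, so we make the matrix itself positive definite. Regard $M$ as a function of $(\bar z,\Delta)$. Let $C_\theta$ bound its norm and Lipschitz constant on $[-2,2]^{bn}$, and put $\alpha=\min\{\frac12,\theta/(12C_\theta)\}$. We claim that, for some $\lambda=\lambda(\mathsf b,\theta)$,
$$M'(z):=M(z)+\lambda\big(|\zeta|^2I-\zeta\zeta^T\big)\succeq\tfrac\theta2I\quad\text{on }[-1,1]^{bn}.$$

Suppose first that $|\zeta|>\alpha^2$. In the splitting $\mathbb R\zeta\oplus\zeta^\perp$, the first diagonal entry of $M'$ is at least $\theta$. The off-diagonal block has norm at most $C_\theta$, and the second diagonal block is at least $(\lambda\alpha^4-C_\theta)I$. A large $\lambda$ suffices.

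Suppose next that $|\zeta|\le\alpha^2$. Let $\xi=(\xi_0,\xi')$ be a unit vector with $|\xi_0|\ge\alpha$, and put $\Delta'=\sqrt{\tau_Q}\,\xi'/\xi_0$. Then $|\Delta'|\le\alpha$, so (11) applies at $(\bar z,\Delta')$. There the vector $(\sqrt{\tau_Q},\Delta')$ is a nonzero multiple of $\xi$. Hence $\xi^TM(\bar z,\Delta')\xi\ge\theta$, and so $\xi^TM(z)\xi\ge\theta-2C_\theta\alpha$. Every unit vector lies within $2\alpha$ of such a $\xi$. Therefore $M'(z)\succeq M(z)\succeq(\theta-6C_\theta\alpha)I$, which proves the claim.

Since $E_Q=\zeta^TM'\zeta$, Lemma 2 certifies $E_Q$ in a degree depending only on $\mathsf b$ and $\theta$. At a leaf, $V_Q$ vanishes on $S_Q(X_Q)$, so Lemma 2 likewise certifies $C\theta-p_Q(S_Q(x_Q))$. Add these certificates with weights $\mu_Q$, and use (4) and (10). The sum telescopes to a sparse certificate for
$$C''\theta-p_*(z_*),\tag{12}$$
where $C''$ depends only on $\mathsf b$.

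**Step 4: the root.** Let $|\Pi|,|g|\le C_0$ on $[-1,1]^n$. By Step 1 there is $\nu=\nu(\mathsf b,\delta)>0$ such that $\Pi\ge-\delta$ at every point of this cube where $V_*\le\nu$ and $g\ge-\nu$.

Let $\varsigma=(\delta/C_0)(1-g/C_0)^{2l}$. For large $l=l(\mathsf b,\delta)$, we have $-\varsigma g\ge-\delta$ on the cube and $-\varsigma g\ge C_0$ where $g<-\nu$. Now choose $\theta$ so small that $(C_0/\nu)(p_*-C''\theta)\ge(C_0/\nu)V_*-\delta$ on the cube. Then
$$\Pi+4\delta+(C_0/\nu)(p_*-C''\theta)-\varsigma g\ \ge\ \delta\quad\text{on }[-1,1]^n.$$
This is checked separately where $V_*>\nu$, where $g<-\nu$, and on the rest of the cube. Lemma 2 certifies the left side. Adding $\varsigma g$ and $C_0/\nu$ times (12) completes the proof. ∎

## 5 Application: topology optimization of frames and continua

Scale the load so that $J(\mathbf 1)=1$. Then $\gamma^*\ge1$. Fix $\delta\in(0,\frac12)$.

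### 5.1 Reduction to bounded stresses

We remove stress concentrations by filling a small set with material. The displacement $u^*=K(\mathbf 1)^{-1}f$ satisfies $\|\mathcal Eu^*\|^2\le\kappa$. Lemma 7, with $\lambda=C\delta^{-1/2}$, gives a splitting $u^*=u'+u''$ with these properties:

- $|\mathcal Eu'|\le b_0$ pointwise, where $b_0=C\delta^{-1/2}$;
- $u''$ vanishes outside a union $E$ of at most $\delta N$ elements;
- $\|\mathcal Eu'\|+\|\mathcal Eu''\|\le C$.

Let $x^E$ be the design obtained from $x$ by setting $x_e=\mathbf 1$ on $E$. Put
$$\sigma=D(\mathbf 1)\mathcal Eu',\qquad c_0=2f^Tu''-u''^TK(\mathbf 1)u'' .$$
Then $\|\sigma\|+|c_0|\le C$ and $\|\sigma1_e\|^2\le b_0^2|e|$. Since $K(x^E)u''=K(\mathbf 1)u''$, every $u\in\mathcal U$ satisfies
$$c_0+2\langle\sigma,\mathcal Eu\rangle-u^TK(x^E)u=2f^T\tilde u-\tilde u^TK(x^E)\tilde u,\qquad\tilde u=u+u''.\tag{13}$$

### 5.2 Decomposition of the compliance minimization problem

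Choose $k_0$ with $(1-\delta/2)^{k_0}\le\delta$, and apply Theorem 1 with $\eta=\delta^2/k_0^2$. On $H(Q_*)$, define
$$\hat D(x)=D(x^E)+\delta I,\qquad A_\omega(x)=\hat D(x)+\delta T_\omega^{-1},\qquad R_\omega=I-A_\omega/\beta .$$
Here $\beta$ is a bounded number with $\beta\ge2+\delta\|T_\omega^{-1}\|$ for all $\omega$. Choose $k_1$ with $(1-\delta/\beta)^{2k_1}\le\delta^2$, and set
$$P_\omega(x)=c_0+\beta^{-1}\sum_{k<2k_1}\langle\sigma,R_\omega(x)^k\sigma\rangle .$$

**Proposition 1.** *There is $C_1$, depending only on the data, such that*

(a) $P_\omega(x)\ge J_{C_1\delta}(x^E)-C_1\delta$ *for every $\omega$ and $x\in X^N$;*

(b) $\operatorname{avg}_\omega P_\omega(x)\unlhd\gamma+C_1\delta$.

*Proof.* (a) The geometric series gives $P_\omega\ge c_0+\langle\sigma,A_\omega^{-1}\sigma\rangle-C\delta$. For $u\in\mathcal U$, take $g$ from Theorem 1 and note that $\|g\|^2\le\langle g,T_\omega^{-1}g\rangle$. Then
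$$\langle\sigma,A_\omega^{-1}\sigma\rangle\ge2\langle\sigma,g\rangle-\langle g,A_\omega g\rangle\ge2\langle\sigma,\mathcal Eu\rangle-u^TK(x^E)u-C\delta\|\mathcal Eu\|^2 .$$
Use (13) and $\|\mathcal Eu\|^2\le2\|\mathcal E\tilde u\|^2+C$, and take the supremum over $u$.

(b) Let $\Gamma$ be the orthogonal projector onto $\mathcal E\mathcal U$. On that space, $R_0=I-\frac12\Gamma\hat D$ satisfies $0\unlhd R_0\unlhd(1-\delta/2)I$. Define the polynomial fields
$$g_0=\tfrac12\sum_{k<k_0}R_0^k\Gamma\sigma,\qquad v_1=R_0^{k_0}\Gamma\sigma,\qquad v_0=\sigma-\hat Dg_0-v_1 .$$
Then $v_1=\Gamma(\sigma-\hat Dg_0)$, so $v_0$ takes values in $\mathcal Z$. Lemma 1 and the Cauchy–Schwarz inequality give $\|v_1\|^2\unlhd C\delta^2$ and $\|v_0\|^2\unlhd Ck_0^2$.

With $g=\beta^{-1}\sum_{k<k_1}R_\omega^k\sigma$, we have $P_\omega-c_0=2\langle\sigma,g\rangle-\langle g,A_\omega g\rangle$. Insert $\sigma=\hat Dg_0+v_0+v_1$ and complete two squares:
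$$P_\omega-c_0\ \unlhd\ \langle g_0,\hat Dg_0\rangle+\delta^{-1}\langle v_0+v_1,T_\omega(v_0+v_1)\rangle .$$
A nonnegative quadratic form is a sum of squares. By Theorem 1, the average of the last term is therefore $\unlhd\ \delta^{-1}(C\eta\|v_0\|^2+2\|v_1\|^2)\unlhd C\delta$.

Write $g_0=\mathcal Eu$ with $u=u(x)$ polynomial. Since $\langle g_0,\hat Dg_0\rangle=\langle g_0,\sigma-v_1\rangle$, identity (13) gives
$$\begin{aligned}c_0+\langle g_0,\hat Dg_0\rangle&=2f^T\tilde u-\tilde u^TK(x^E)\tilde u-2\langle g_0,v_1\rangle-\delta\|g_0\|^2\\&\unlhd\ 2f^T\tilde u-\tilde u^TK(x)\tilde u+\delta^{-1}\|v_1\|^2\ \unlhd\ \gamma+C\delta .\end{aligned}$$
The last step tests $G$ with the vector $(\tilde u,1)$. ∎

**Proposition 2.** *For each $\omega$ there is an averaging system of bounded size on the tree of cells, whose leaf variables are the design variables, with the following properties. Its states $z_Q(x)$ have bounded degree in $x$ and satisfy $(z_Q^{(j)})^2\unlhd1$. Both $P_\omega$ and $w$ are polynomials in $z_*$ with bounded degree and coefficients.*

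*Proof.* Let $\Xi_0$ and $\Xi_Q$ be the blocks of $\delta T_\omega^{-1}/\beta$ in (1). On $H(Q)$ put
$$R_Q=I-\hat D/\beta-\sum_{Q'\subseteq Q}\Xi_{Q'},$$
so that $0\unlhd R_Q\unlhd I$. Define $Y_Q:\mathbb R^{m+1}\to H(Q)$ by
$$Y_Q(a,\xi)=|Q|^{-1/2}\big((a,0)+\xi\sigma/b_0\big)1_Q .$$
Its columns have norm at most $1$.

The state $z_Q$ lists the mean weight $(q2^{dL}|Q|)^{-1}\sum_{e\subset Q}\sum_i\rho_{e,i}x_{e,i}$, followed by the entries of
$$Z_{Q,k}=Y_Q^TR_Q^kY_Q,\qquad k=0,1,\dots,2k_1-1 .$$
Lemma 1 gives $(z_Q^{(j)})^2\unlhd1$. At a leaf, the state is a polynomial of bounded degree in boundedly many variables, with coordinates bounded by $1$ on the unit box. Its coefficients are therefore bounded.

Let $Q$ be internal. Its mean weight is the average of those of its children. Let $U:\mathbb R^{bm}\to H(Q)$ be the isometry $(a_i)\mapsto\sum_i|Q_i|^{-1/2}(a_i,0)1_{Q_i}$, and let $\pi$ subtract the average over $i$. Then
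$$R_Q=R'-U\pi\Theta\pi U^T,\qquad R'=\bigoplus_iR_{Q_i},$$
for a constant matrix $\Theta$ with $\|\Theta\|\le1$.

Expand $Y_Q^TR_Q^kY_Q$. The term without $\Theta$ is $\bar Z_k=\operatorname{avg}_iZ_{Q_i,k}$. Every other term ends with a factor $\pi U^TR'^{\,l}Y_Q$, $l<k$, and begins with the transpose of such a factor. This factor stacks the first $m$ rows of the matrices $b^{-1/2}(Z_{Q_i,l}-\bar Z_l)$. The factors in between are constant matrices and matrices $U^TR'^{\,l}U$, $l<k$, whose nonzero entries are entries of the $Z_{Q_i,l}$. This is the form (5).

Finally, $R_\omega=R_{Q_*}-\Xi_0$. The same expansion expresses $P_\omega$ through $z_*$, and $w=z_*^{(1)}/|\Omega|$. ∎

### 5.3 Mesh-independent convergence

**Theorem 3.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is an order $r$, depending only on $\varepsilon$ and the data, such that*
$$(1-\varepsilon)\gamma^*\le\gamma_r\le\gamma_r^{\rm AD}\le\gamma^*$$
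*for every mesh level $L$, every load $f$, and all element laws and densities.*

*Proof.* Take $\delta_0$ and $N_0$ from Lemma 8 with tolerance $\varepsilon/4$, and let $\max(C_1,2)\,\delta\le\delta_0$. Assume first that the design is continuous or that $N\ge N_0$. Put
$$m_\omega=\min\{P_\omega(x):x\in X^N,\ w(x)\le\bar w+\delta\}.$$
For such $x$ we have $w(x^E)\le\bar w+2\delta$. Proposition 1(a) and Lemma 8 give
$$m_\omega\ge(1+\varepsilon/4)^{-1}\gamma^*-C_1\delta.\tag{14}$$

Apply Theorem 2 to the system of Proposition 2, with $\Pi=P_\omega-m_\omega$ and $g=\bar w-w$. In the resulting certificate, substitute $z_Q=z_Q(x)$. The equations (4) become identities, and the box constraints have certificates of bounded degree. Hence $m_\omega-4\delta\unlhd P_\omega$. Averaging over $\omega$ and using Proposition 1(b), we obtain
$$(1+\varepsilon/4)^{-1}\gamma^*-(2C_1+4)\delta\ \unlhd\ \gamma .$$
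Since $\gamma^*\ge1$, a small enough $\delta$ proves the claim.

For binary designs with $N<N_0$, a bounded order is exact. Let $I_y(x)$ be the multilinear indicator of $y\in X^N$, and compute modulo the equations $x_{e,i}^2=x_{e,i}$. Testing $G$ with $I_y\cdot(K(y)^{-1}f,1)$ certifies $I_y(\gamma-J(y))$. If $w(y)>\bar w$, then $-I_y$ is a positive multiple of $I_y^2(\bar w-w)$. Thus $0\unlhd I_y(\gamma-\gamma^*)$ for every $y$, and we sum over $y$. ∎

### 5.4 Computational considerations

At a fixed order, (mSOS) has size polynomial in $N$. Keeping the states as variables makes the size linear. Let $\gamma_r^\omega$ be the value of the order-$r$ correlatively sparse relaxation of
$$\min\big\{P_\omega(z_*):\ (4)\text{ holds},\ \ (z_Q^{(j)})^2\le1,\ \ w(z_*)\le\bar w\big\},$$
with one clique for each cell. It has $O(N)$ blocks of bounded size.

**Theorem 4.** *Let $\varepsilon\in(0,1)$, and exclude binary problems with $N<N_0$, which are solved by enumeration. There are $\delta$ and $r$, depending only on $\varepsilon$ and the data, such that*
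$$(1-\varepsilon)\gamma^*\le\min_\omega\gamma_r^\omega-C_1\delta\le\gamma^* .$$
*Moreover, given $K(\mathbf 1)^{-1}f$, a feasible design with compliance at most $(1+\varepsilon)\gamma^*$ can be computed deterministically in $O(N)$ real arithmetic operations, square roots and comparisons.*

*Proof.* Theorem 2 gives $\gamma_r^\omega\ge m_\omega-4\delta$, so the left inequality follows from (14). Evaluating Proposition 1(b) at a minimizer of (POP) gives the right one.

The truncation of Lemma 7 takes linear time. Each block of (3) involves boundedly many functions, so all maps in (4) are also found in linear time.

Fix a small $\eta'>0$. At height $i$ above the leaves, partition $[-1,1]^n$ into boxes of diameter at most $\eta'/(i+1)^2$. At a leaf, the candidates are all binary designs, or all designs on a grid so fine that rounding down changes the state by at most $\eta'$. At an internal cell, they are all combinations of the designs stored at its children. In each box, store a lightest candidate, represented by its state and by pointers. The work per cell is polynomial in $i$, and there are at most $2^{d(L-i)}$ cells of height $i$. The total work is $O(N)$.

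By Lemma 8, some design $x^\circ$ satisfies $w(x^\circ)\le\bar w-\delta_0$ and $J(x^\circ)\le(1+\varepsilon/4)\gamma^*$. By Proposition 1(b), $P_\omega(x^\circ)\le J(x^\circ)+C_1\delta$ for some $\omega$. Round $x^\circ$ down and, from the leaves upwards, replace each candidate by the design stored in its box. The weight never increases, and the resulting states have total residual at most $3\eta'$. For small $\eta'$, Lemma 4 shows that $P_\omega$ increases by at most $\delta$.

Let $\hat x$ minimize $P_\omega$ over all $\omega$ and all stored root designs of weight at most $\bar w-\delta_0$. Then $\hat x^E$ is feasible, and Proposition 1(a) gives $J_{\delta_0}(\hat x^E)\le(1+\varepsilon/4)\gamma^*+C\delta$. In the binary case return $\hat x^E$. In the continuous case return its explicit modification from Lemma 8. The compliance is at most $(1+\varepsilon/4)J_{\delta_0}(\hat x^E)$, which suffices for small $\delta$. ∎

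### 5.5 Examples

**Example 1 (continua).** Let $D_e=(E_{\min}+(1-E_{\min})x_e^3)\,\mathbb C$, where $\mathbb C\preceq I$ is an elasticity tensor and the supports exclude rigid motions. Korn's inequality gives Assumption 1. The value $E_{\min}=0$ is allowed for continuous densities, and any fixed $E_{\min}\in(0,1]$ is allowed for 0–1 designs. A weighted sum over a fixed number of load cases is covered by stacking the displacement fields.

**Example 2 (lattice frames).** For $d=2,3$, place rigidly jointed Euler–Bernoulli beams on the edges, and optionally the diagonals, of every element. Assign each beam to one element containing it. Let $x_{e,i}$ be its area relative to a maximal section of fixed slenderness. The stiffness has the required form with $d_K=3$, as in [1, Section 5].

The full beams of one cube have only rigid motions as zero-energy modes. By scaling, and up to a common factor, their energy is bounded above by $\int_e|\mathcal Eu|^2$ and below by a multiple of $\int_e|\operatorname{sym}\nabla u|^2+|\vartheta-\frac12\operatorname{curl}u|^2$. Korn's inequality again gives Assumption 1.

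**Example 3 (the order must depend on $\bar w$).** Consider a bar with element strains $g_e$, energy $\operatorname{avg}_ex_e^2g_e^2$, load $\operatorname{avg}_eg_e$ and weight $\operatorname{avg}_ex_e$. Jensen's inequality gives $\gamma^*=\bar w^{-2}$. Let the $x_e$ be independent, each uniform on $[0,1]$ with probability $\bar w/2$ and zero otherwise.

Univariate polynomials of degree at most $r$ satisfy $\max_{[0,1]}h^2\le C_r\int_0^1\xi^2h^2$. Hence $\mathbb E[x_e^2h^2]\ge\frac{\bar w}{2C_r}\mathbb E[h^2]$ for all polynomials $h(x)$ of degree at most $r$. The localizing matrix of $G$ is therefore positive semidefinite for $\gamma=2C_r/\bar w$.

Let $\mathbb E_e$ average over $x_e$. The Hoeffding decomposition gives $\sum_e\mathbb E[(h-\mathbb E_eh)^2]\le r\,\mathbb E[h^2]$. Using $h^2\le2(\mathbb E_eh)^2+2(h-\mathbb E_eh)^2$, we get $\mathbb E[wh^2]\le(\bar w/2+2r/N)\,\mathbb E[h^2]$. For $N\ge4r/\bar w$ these moments are thus feasible in (mSOS), and $\gamma_r\le2C_r\bar w\,\gamma^*$.

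In the beam experiments of [1], areas are limited only by the total weight, which corresponds to $\bar w=1/N$. The decay of the fixed-order bounds reported there is therefore consistent with Theorem 3.

## 6 Conclusion and perspectives

We proved that, at a fixed volume fraction, mesh refinement does not force the order of the mSOS hierarchy to grow. An approximate arrow decomposition combined with correlative sparsity further reduces the relaxations to linear size.

The result is qualitative. The order comes from compactness arguments, and the cells have a number of children that is exponential in a power of $1/\varepsilon$. We therefore make no claim of practical efficiency. Finding the true growth of $r(\varepsilon)$ is the main open question. The proof also does not cover self-weight, strongly graded meshes, binary designs with true voids, or the reduced monomial basis of [4].

## Appendix: Technical lemmas

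An *atom* of level $j\in\{0,\dots,L\}$ is a field of norm at most $1$, supported in a cube of side $2^{-j}$ or $2^{1-j}$ and multilinear on each of its $2^d$ half-size subcubes. Its $\mathbb R^m$-part must have mean zero if $j>0$, and its $\mathbb R^{m_2}$-part must vanish if $j<L$. The families $\mathcal H,\mathcal H_0,\Psi$ consist of atoms. In each of them, a cube of side $2^{-j}$ meets at most $C$ supporting cubes of level $j$.

**Lemma 5.** *For two such families, the block of the Gram matrix between levels $i$ and $j$ has norm at most $C2^{-|i-j|/2}$. In particular, (2) holds.*

*Proof.* The case $i=j$ follows from bounded overlap. Let $l=j-i>0$, and fix an atom $\psi$ of level $i$. It is bounded by $C2^{id/2}$ and has Lipschitz constant $C2^{id/2+i}$ on each subcube. An atom $h$ of level $j$ has $\|h\|_{L^1}\le C2^{-jd/2}$.

At most $C2^{l(d-1)}$ atoms $h$ meet the boundary of a subcube of $\psi$, and for them $|\langle\psi,h\rangle|\le C2^{-ld/2}$. At most $C2^{ld}$ others meet $\psi$, and for them the zero mean gives $|\langle\psi,h\rangle|\le C2^{-ld/2-l}$. Each row thus has squared norm at most $C2^{-l}$. Each column has at most $C$ nonzero entries, so the Cauchy–Schwarz inequality proves the bound. Summing over the level differences gives (2). ∎

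The next lemma is the classical stable multilevel splitting [21].

**Lemma 6.** *Every $u\in\mathcal U$ satisfies $\mathcal Eu=\sum_\psi c_\psi\psi$ on $\Omega$ for some coefficients with $\sum c_\psi^2\le C\|\mathcal Eu\|^2$.*

*Proof.* For $\vartheta$, use the nodal expansion. Extend a component $u_a$ to $g\in H^1(\mathbb R^d)$ with $\|g\|_{H^1}\le C\|\nabla u_a\|$. Split $g=\sum_{i\ge0}g_i$ into dyadic frequency bands, so that $\sum4^i\|g_i\|^2\le C\|g\|_{H^1}^2$.

Let $I_j$ be the Scott–Zhang projector [22] of level $j$. It computes each nodal value from the trace on an adjacent facet in $\overline\Omega$, chosen in $\Sigma_a$ for the nodes of $\Sigma_a$. For $i\le j$, the Bramble–Hilbert lemma gives $\|g_i-I_jg_i\|_{L^2(\Omega)}\le C4^{i-j}\|g_i\|$. For $i>j$, the trace inequality gives
$$\|I_jg_i\|_{L^2(\Omega)}^2\le C\big(\|g_i\|^2+2^{-j}\|g_i\|\|\nabla g_i\|\big)\le C2^{i-j}\|g_i\|^2 .$$
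Hence $2^j\|g-I_jg\|_{L^2(\Omega)}\le C\sum_i2^{-|i-j|/2}2^i\|g_i\|$.

Put $v_{j_0}=I_{j_0}g$ and $v_j=(I_j-I_{j-1})g$ for $j_0<j\le L$. These functions vanish on $\Sigma_a$ and sum to $u_a$. By Young's inequality, $\sum4^j\|v_j\|_{L^2(\Omega)}^2\le C\|\nabla u_a\|^2$. Their nodal expansions give the coefficients. ∎

The following is a discrete Lipschitz truncation in the spirit of [23, 24].

**Lemma 7.** *For $u\in\mathcal U$ and $\lambda>0$, there is $u'\in\mathcal U$ with $|\mathcal Eu'|\le C\lambda$ that equals $u$ outside a union $E$ of elements with $|E|\le C\lambda^{-2}\|\mathcal Eu\|^2$. Consequently, $\|\mathcal Eu'\|\le C\|\mathcal Eu\|$. Both $u'$ and $E$ can be computed in $O(N)$ operations.*

*Proof.* Clip the nodal rotations to $[-\lambda,\lambda]$. By Chebyshev's inequality, this affects an admissible volume.

For a component $g=u_a$ and a node $\nu$, let $h(\nu)^2$ be the maximum of $|T|^{-1}\int_{3T\cap\Omega}|\nabla g|^2$ over the cubes $T\ni\nu$ of $\mathcal T_0,\dots,\mathcal T_L$. Since $g$ is elementwise multilinear, $Ch(\nu)^2$ bounds the mean of $|\nabla g|^2$ on $\Omega\cap B(\nu,t)$ for all $t>0$. Telescoping Poincaré's inequality over dyadic radii in the Lipschitz domain $\Omega$ gives
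$$|g(\nu)-g(\nu')|\le C|\nu-\nu'|\big(h(\nu)+h(\nu')\big),\qquad|g(\nu)|\le C\operatorname{dist}(\nu,\Sigma_a)\,h(\nu).$$
The second bound also uses Friedrichs' inequality, since $g$ vanishes on a fixed fraction of the boundary in each ball centred on $\Sigma_a$.

Thus $g$ is $C\lambda$-Lipschitz on the set of nodes that lie in $\Sigma_a$ or have $h\le\lambda$. Extend it from this set to all nodes by $\min_{\nu'}\{g(\nu')+C\lambda|\nu-\nu'|_1\}$, and interpolate. Each modified element lies in a cube $3T$ on which the mean of $|\nabla g|^21_\Omega$ exceeds $3^{-d}\lambda^2$. The weak-type maximal inequality bounds their total volume.

Two passes through the dyadic tree compute $h$. Two sweeps of the grid in each coordinate direction compute the extension. ∎

**Lemma 8.** *For every $\varepsilon>0$ there are $\delta_0>0$ and $N_0$, depending only on $\varepsilon$ and the data, with the following property. Suppose that $X=[0,1]^q$ or $N\ge N_0$. If $x\in X^N$ and $w(x)\le\bar w+\delta_0$, then some $x'\in X^N$ satisfies*
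$$w(x')\le\bar w-\delta_0,\qquad J(x')\le(1+\varepsilon)J_{\delta_0}(x).$$
*In the binary case we also have $J\le(1+\varepsilon)J_{\delta_0}$ on $X^N$.*

*Proof.* In the continuous case, take $x'=(1-t)x+\frac12t\bar w\mathbf 1$, where $(1-t)^{-d_K}=1+\varepsilon$. Comparing monomials gives
$$K(x')\succeq(1-t)^{d_K}K(x)+(t\bar w/2)^{d_K}\kappa^{-1}\Lambda .$$
Any $\delta_0\le\min\{t\bar w/4,\ (t\bar w/2)^{d_K}/\kappa\}$ works.

In the binary case, $K(x)\succeq\kappa^{-2}\Lambda$, so $J\le(1+\kappa^2\delta_0)J_{\delta_0}$. We may assume that $w(x)>\bar w-\delta_0\ge\bar w/2$. Distribute the elements greedily into $l$ groups, each of weight at least $\bar w/(2l)-1/N$.

The compliance is the minimum of $\sum_e\langle\sigma_e,D_e(x_e)^\dagger\sigma_e\rangle$ over the stresses in equilibrium with $f$ that satisfy $\sigma_e\in\operatorname{range}D_e(\mathbf 1)$. At the minimizer, some group carries at most a fraction $1/l$ of this energy. Setting $x_e=\mathbf 0$ on that group multiplies $J$ by at most $1+\kappa/l$. Choose $l$ large, and then choose $N_0$ and $\delta_0$ so that $\bar w/(2l)-1/N_0\ge2\delta_0$ and $(1+\kappa/l)(1+\kappa^2\delta_0)\le1+\varepsilon$. ∎

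## References

1. M. Handa, M. Tyburec, G. Fantuzzi, V. Magron, M. Kočvara. Moment-SOS hierarchies for arrow-type polynomial matrix inequalities with applications to structural optimization. arXiv:2509.02849.
2. M. Kočvara. Decomposition of arrow type positive semidefinite matrices with application to topology optimization. *Math. Program.* 190 (2021).
3. M. Tyburec, J. Zeman, M. Kružík, D. Henrion. Global optimality in minimum compliance topology optimization of frames and shells by moment-sum-of-squares hierarchy. *Struct. Multidiscip. Optim.* 64 (2021).
4. M. Handa, M. Tyburec, M. Kočvara. Term-sparse polynomial optimization for the design of frame structures. arXiv:2503.20915.
5. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).
6. D. Henrion, J. B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. *IEEE Trans. Automat. Control* 51 (2006).
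7. C. W. Scherer, C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.* 107 (2006).
8. J. B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. *SIAM J. Optim.* 17 (2006).
9. J. W. Helton, J. Nie. Semidefinite representation of convex sets. *Math. Program.* 122 (2010).
10. M. Korda, V. Magron, R. Ríos-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. *Math. Program.* 209 (2025).
11. G. Fantuzzi, F. Fuentes. Global minimization of polynomial integral functionals. arXiv:2305.18801.
12. L. Balada Gaggioli, D. Henrion, M. Korda. Composition and tensor train structure in polynomial optimization. arXiv:2604.17563.
13. L. Balada Gaggioli. Restoring sparsity in polynomial optimization. arXiv:2612.18189.
14. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS* (2011).
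15. A. Magen, M. Moharrami. Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy. *APPROX* (2009).
16. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41 (1994).
17. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45 (1998).
18. T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20 (1998).
19. F. Nazarov, S. Treil, A. Volberg. The $Tb$-theorem on non-homogeneous spaces. *Acta Math.* 190 (2003).
20. N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117 (2000).
21. P. Oswald. *Multilevel Finite Element Approximation.* Teubner, 1994.
22. L. R. Scott, S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.* 54 (1990).
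23. E. Acerbi, N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.* 86 (1984).
24. L. Diening, C. Kreuzer, E. Süli. Finite element approximation of steady flows of incompressible fluids with implicit power-law-like rheology. *SIAM J. Numer. Anal.* 51 (2013).
25. P. H. Chan, L. C. Lau, A. Schild, S. C. Wong, H. Zhou. Network design for s-t effective resistance. arXiv:1904.03219.
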